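\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ph}{Ph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Phase Retrieval using Alternating Minimization\\ and $2.05n$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Netrapalli, Jain and Sanghavi proved that alternating minimization, suitably initialized and given fresh samples at each step, recovers a vector in $\C^n$ from the magnitudes of nearly linearly many complex Gaussian measurements. Waldspurger removed the resampling and reduced the number of measurements to $Cn$, for a large unspecified $C$. We show that $2.05n$ measurements suffice, whereas $2n-2$ do not even determine the vector. With a message passing initialization and a parameter-free clipping of residuals, alternating minimization converges geometrically to the exact solution, except with exponentially small probability.

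We also find the sharp local thresholds of the classical, unclipped iteration. If $m/n\to\delta>2$, it converges from \emph{almost every} point of a ball around the signal whose radius does not depend on $n$. If $\delta>4$, it converges geometrically from \emph{every} point of such a ball. If $2<\delta<4$, it has a spurious fixed point at distance $O(\sqrt{\log n}/n)$ from the signal. In particular, the classical iteration also recovers the signal from $2.05n$ measurements when started from a small random perturbation of our initial point.
\end{abstract}

\section{Introduction}
Let $x^*\in\C^n$ be a fixed nonzero vector, and let $A\in\C^{m\times n}$ have independent standard complex Gaussian entries. \emph{Phase retrieval} asks for $x^*$, up to a global phase, given $A$ and
\begin{equation}\label{eq:model}
y_j=|(Ax^*)_j|,\qquad j=1,\dots,m.
\end{equation}
The classical method, due to Gerchberg and Saxton \cite{GS} and Fienup \cite{Fienup}, borrows the missing phases from the current estimate, solves a least squares problem, and repeats.

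Netrapalli, Jain and Sanghavi \cite{NJS} analyzed this method in two stages: an initialization reaches a small constant distance from $x^*$, and the iteration contracts from there. Their main theorem gives accuracy $\epsilon$ with probability $1-1/n$ from $O(n\log n(\log^2n+\log\frac1\epsilon\log\log\frac1\epsilon))$ measurements, split into one batch per iteration. Waldspurger \cite{W} showed that a single batch of $Cn$ measurements is enough. This settles the order of growth but not the constant. Since $x^*$ has $2n-1$ real parameters, the remaining question about sample size is how close to $2n$ one can get.

\medskip\noindent{\bf Our contribution}:
\begin{itemize}
\item We prove exact recovery, at a geometric rate independent of $n$, whenever $m\ge\delta n$ with $\delta>\delta_*$. Here $\delta_*$ is the explicit constant \eqref{eq:dstar}, and we prove that $\delta_*<2.05$. No resampling is used, and the failure probability is exponentially small (Theorem~\ref{thm:main}).
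\item The iterative stage works, in a ball of radius independent of $n$, for every $\delta>2$ (Theorem~\ref{thm:clip}). This is optimal.
\item For the \emph{unmodified} iteration, the threshold for convergence from almost every point of such a ball is exactly $2$, and the threshold for convergence from every point is exactly $4$ (Theorem~\ref{thm:plain}).
\end{itemize}

\noindent{\bf Difference from standard alternating minimization}:
The clipped iteration limits each residual to the root mean square of all residuals. Some change is unavoidable for a uniform contraction below $4n$, by Theorem~\ref{thm:plain}(c). Without clipping we still prove convergence for $2<\delta\le4$, eventually at a geometric rate, but we do not bound the time before that rate sets in. We also do not close the gap between $2$ and $\delta_*$, which comes only from the initialization.

Section~\ref{sec:rel} discusses earlier work, and Sections~\ref{sec:not} and~\ref{sec:alg} give the notation and the algorithm. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:plain} treats the unmodified iteration. The longer proofs are in the appendices.

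\subsection{Related Work}\label{sec:rel}
{\bf Phase Retrieval via Non-Convex Procedures}:
The closest result on alternating minimization is the local contraction theorem of \cite{W}, which needs $m/n$ to be large. Linearization at the solution gives local convergence for more general matrices, but without control of the radius \cite{CFL}. Random initialization is studied in \cite{W,Zhang} at larger sample sizes, and is not our subject. Truncated gradient methods \cite{CC,WGE} also succeed with $Cn$ measurements for large $C$. The idea of limiting the influence of atypical measurements comes from these papers.

\medskip\noindent{\bf Phase Retrieval via Convex Relaxation}:
PhaseLift is exact with $O(n)$ measurements \cite{CL}. The analysis of PhaseMax in \cite{SAH} gives the threshold $4n/\cos^2\theta$, where $\theta$ is the angle between $x^*$ and a supplied anchor vector.

\medskip\noindent{\bf Spectral Methods and Message Passing}:
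Sharp results on spectral initialization, including the use of a subset of the measurements, are in \cite{LL,MM}. Bayesian approximate message passing was applied to phase retrieval in \cite{SR}. Ma, Xu and Maleki \cite{MXM} showed that the state evolution of a related method tends to zero error from any correlated start if $\delta>64/\pi^2-4\approx2.48$, and locally if $\delta>2$. Maillard, Loureiro, Krzakala and Zdeborov\'a \cite{MLKZ} identified the threshold of the Bayes-optimal state evolution, which is our $\delta_*$, and evaluated it numerically as $2.027$. For real measurements, message passing has been analyzed from a spectral start \cite{MV} and from a random start \cite{CSX}.

These message passing results give any fixed accuracy as $n\to\infty$. They do not give convergence to $x^*$ on a given instance. Our initialization is built from their ideas. Its analysis uses the conditioning method of \cite{Bol,BM} and the auxiliary linear iteration of Mondelli and Venkataramanan \cite{MV}. For that stage we add a complete proof for complex measurements, an exponential probability bound, and a proof that $\delta_*<2.05$. The main new ingredient of the paper is the local theory, which reaches $\delta=2$.

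\section{Notation}\label{sec:not}
We write $A^H$ for the conjugate transpose, $a_j^H$ for the rows of $A$, and $\ip uv=u^Hv$. A standard complex Gaussian $G$ has $\E|G|^2=1$. Let $\Ph(z)=z/|z|$; the value $\Ph(0)$ may be any number of modulus one. Products, quotients and scalar functions of vectors act entrywise, and $v_S$ is the restriction of $v$ to an index set $S$. Norms are Euclidean or operator norms, and
\[
\dist(u,v)=\min_{\vartheta\in\R}\|u-e^{\ii\vartheta}v\|.
\]
Positive constants $c,C$ may change from line to line and, unless stated otherwise, do not depend on $m$ or $n$. ``Whp'' means with probability tending to one as $n\to\infty$.

\section{Algorithm}\label{sec:alg}
Algorithm~\ref{alg:am} describes both iterations. The plain version is the classical one.

\begin{algorithm}[h]
\caption{Alternating minimization, plain or clipped}\label{alg:am}
\begin{algorithmic}[1]
\REQUIRE $A,y,x^0$
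\FOR{$t=0,1,\dots$}
\STATE $w\leftarrow Ax^t$, \quad $\tau\leftarrow\||w|-y\|/\sqrt m$
\STATE Plain: $\tilde y\leftarrow y$. \quad Clipped: $\tilde y_j\leftarrow$ the point of $[\,|w_j|-\tau,|w_j|+\tau\,]$ nearest to $y_j$.
\STATE $x^{t+1}\leftarrow\arg\min_{x\in\C^n}\|Ax-\tilde y\Ph(w)\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The initialization is based on a scalar estimation problem. For $0<q<1$, let $G,Z$ be independent standard complex Gaussians, and put $Y=|G|$ and $P=G+\sqrt{1/q-1}\,Z$. With $I_0,I_1$ the modified Bessel functions, define
\[
\Phi_q(p,y)=y\,\frac{I_1}{I_0}\Big(\frac{2qy|p|}{1-q}\Big)\Ph(p)-qp .
\]
Bayes' rule gives $\Phi_q(P,Y)=\E[G\mid P,Y]-\E[G\mid P]$. Set
\begin{equation}\label{eq:dstar}
V(q)=\E|\Phi_q(P,Y)|^2,\qquad \delta_*=\max\Big\{2,\ \sup_{0<q<1}\frac{q(1-q)}{V(q)}\Big\}.
\end{equation}
Finally, let $F(y)=\frac{e^2}{2}\mathbf 1\{y^2>2\}$.

\begin{algorithm}[h]
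\caption{Initialization}\label{alg:init}
\begin{algorithmic}[1]
\REQUIRE $A,y$, a ratio $\delta>\delta_*$, an accuracy $r>0$
\STATE Keep the first $\lceil\delta n\rceil$ measurements, and let $m$ denote their number.
\STATE $\kappa\leftarrow1/\delta$, \ $\theta\leftarrow\kappa e^2/4$, \ $q_0\leftarrow(1-\theta)/(1+2\theta)$, \ $\nu\leftarrow\|y\|/\sqrt m$, \ $\hat y\leftarrow y/\nu$
\STATE $u^0\leftarrow$ top eigenvector of $D=\frac1m\sum_{j:\hat y_j^2>2}a_ja_j^H$, scaled to norm $q_0^{-1/2}$
\STATE $p^0\leftarrow Au^0/(1+\kappa F(\hat y))$, \quad $t\leftarrow0$
\WHILE{$1/q_t-1>r^2/4$}
\STATE $h^t\leftarrow\frac{1-q_t}{V(q_t)}\Phi_{q_t}(p^t,\hat y)$, \quad $u^{t+1}\leftarrow q_tu^t+\frac1mA^Hh^t$, \quad $p^{t+1}\leftarrow Au^{t+1}-\kappa h^t$
\STATE $q_{t+1}\leftarrow\big(1+\kappa(1-q_t)^2/V(q_t)\big)^{-1}$, \quad $t\leftarrow t+1$
\ENDWHILE
\RETURN $x^0=\nu u^t$
\end{algorithmic}
\end{algorithm}

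By \eqref{eq:dstar}, $1/q_{t+1}-1\le(\delta_*/\delta)(1/q_t-1)$. The loop in Algorithm~\ref{alg:init} therefore ends after a number of steps that depends only on $\delta$ and $r$.

\section{Main Results: Analysis}\label{sec:main}
Table~\ref{tab} compares our guarantee with earlier ones.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}\hline
Method & Measurements & Guarantee\\\hline
Resampled iteration \cite{NJS} & $O(n\log n(\log^2n+\log\frac1\epsilon\log\log\frac1\epsilon))$ & error $\epsilon$\\\hline
Plain iteration \cite{W} & $Cn$, with $C$ large & exact\\\hline
PhaseMax \cite{SAH} & more than $4n$, and an anchor & exact\\\hline
Message passing \cite{MXM} & $2.49n$, and a correlated start & fixed accuracy\\\hline
Message passing \cite{MLKZ} & $2.027n$ (numerical) & fixed accuracy\\\hline
This paper & $2.05n$, or $\delta n$ for any $\delta>\delta_*$ & exact\\\hline
\end{tabular}
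\caption{Recovery of a fixed signal from complex Gaussian measurements.}\label{tab}
\end{table}

We state one result for each stage and then combine them. The first is proved in Appendix~\ref{app:init}.

\begin{theorem}\label{thm:init}
We have $\delta_*<2.05$. For every $\delta>\delta_*$ and $r>0$ there are $c,C>0$ such that, if $m\ge\delta n$, the output of Algorithm~\ref{alg:init} satisfies $\dist(x^0,x^*)\le r\|x^*\|$ with probability at least $1-Ce^{-cn}$.
\end{theorem}

The second holds for all starting points simultaneously, so the two stages can use the same measurements.

\begin{theorem}\label{thm:clip}
For every $\delta>2$ there are $r,c,C>0$ and $\gamma\in(0,1)$ with the following property. If $m\ge\delta n$, then with probability at least $1-Ce^{-cm}$, for every $x^0$ with $\dist(x^0,x^*)\le r\|x^*\|$, the clipped iterates satisfy
\[
\dist(x^t,x^*)\le C\gamma^t\dist(x^0,x^*)\qquad\text{for all }t\ge0 .
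\]
\end{theorem}

We use the following coordinates in all local arguments. By scaling and unitary invariance, take $x^*=e_1$. Multiplying the rows of $A$ by unit scalars does not affect Algorithm~\ref{alg:am}. So we may assume that $A=[\,y\ \ B\,]$, where $B$ is standard complex Gaussian and independent of $y$.

Let $L$ be the range of $A$, let $\Pi$ be the orthogonal projection onto $L$, and put
\[
L_0=\{v\in L:\im\ip yv=0\},\qquad N_S(v)=\|(\re v)_{S^c}\|,\qquad d(w)=\dist(w,y).
\]
After a global rotation, any $w\in L$ has the form $y+v$ with $v\in L_0$ and $\|v\|=d(w)$. Its residual $\varrho=\varrho(w)=w-y\Ph(w)$ satisfies
\begin{equation}\label{eq:taylor}
|\varrho_j|=\big||w_j|-y_j\big|\le|v_j|,\qquad |\varrho_j-\re v_j|\le C|v_j|^2/y_j .
\end{equation}
The second bound is Taylor's formula if $|v_j|\le y_j/2$, and follows from the first otherwise. Given a small $\eta>0$, we call $S(v)=\{j:|v_j|>\eta y_j\}$ the \emph{exceptional set}. Constants multiplying powers of $\eta$ will depend only on $\delta$.

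\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Lemma~\ref{lem:basic} provides $c_0,s_0\in(0,1)$, depending only on $\delta$, such that $N_S(v)\ge c_0\|v\|$ on $L_0$ whenever $|S|\le s_0m$. For any $\eta>0$ and $0<s\le s_0/2$, it also provides $r_1>0$ such that $|S(v)|\le sm$ whenever $\|v\|\le r_1\sqrt m$. Consider such a $v\in L_0$, and let $S=S(v)$.

The next iterate is $w^+=y+\Pi(v-\tilde\varrho)$, where $\tilde\varrho_j$ has the phase of $\varrho_j$ and modulus $\min(|\varrho_j|,\tau)$. Since $\tau\le\|v\|/\sqrt m$, we have $\|\tilde\varrho_S\|\le\sqrt s\|v\|$. For $j\notin S$, \eqref{eq:taylor} gives $\re(\bar v_j\varrho_j)\ge|\varrho_j|^2-C\eta|v_j|^2$, and hence $\re(\bar v_j\tilde\varrho_j)\ge|\tilde\varrho_j|^2-C\eta|v_j|^2$. Therefore
\[
d(w^+)^2\le\|v-\tilde\varrho\|^2\le(1+C\eta+3\sqrt s)\|v\|^2-\|\tilde\varrho_{S^c}\|^2 .
\]
Let $K=\sqrt{2/s_0}$ and $S'=\{j:|\varrho_j|>K\tau\}$. Then $|S'|\le s_0m/2$, and $|\tilde\varrho_j|\ge|\varrho_j|/K$ outside $S'$. Thus
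\[
K\|\tilde\varrho_{S^c}\|\ge N_{S\cup S'}(v)-C\eta\|v\|\ge(c_0-C\eta)\|v\| .
\]
For small $\eta$ and $s$ we obtain $d(w^+)\le\gamma d(w)$ with $\gamma<1$. Iterate this inequality, and return from $Ax^t$ to $x^t$ by Lemma~\ref{lem:basic}(i).
\end{proof}

\noindent{\bf Remark}: If $d(w)\le\eta\min_jy_j$, then $S(v)$ is empty. The same proof, with $\tilde\varrho=\varrho$, shows that the plain step then also contracts $d$ by the factor $\gamma$.

\medskip\noindent{\bf Intuition and key challenge}:
Outside the exceptional set, each measurement acts as one real linear equation. This is why $\delta>2$ is enough. The exceptional set is small, but it can carry a constant fraction of $\|v\|^2$, and on it the residual can point in the wrong direction. Clipping makes its contribution negligible. Without clipping we need to know exactly how large that fraction can be, and the next lemma, proved in Appendix~\ref{app:local}, determines it. Let $R_S:v\mapsto v_S$ be the restriction map from the real Hilbert space $(L_0,N_S)$ to $\C^S\cong\R^{2|S|}$, and let $R_S^\dagger$ be its adjoint.

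\begin{lemma}\label{lem:key}
Let $m/n\to\delta\in(2,\infty)$ and $\chi=2/(\delta-2)$. For every $\eta>0$ there is $s\in(0,s_0]$ such that, whp,
\[
\|R_SR_S^\dagger-\chi I\|\le\eta\qquad\text{for all $S$ with }|S|\le sm .
\]
In particular, $\|v_S\|^2\le(\chi+\eta)N_S(v)^2$ for all such $S$ and all $v\in L_0$.
\end{lemma}

The threshold $4$ in Section~\ref{sec:plain} is the value of $\delta$ at which $\chi=1$. The main theorem follows at once from Theorems~\ref{thm:init} and~\ref{thm:clip}.

\begin{theorem}\label{thm:main}
Let $\delta>\delta_*$, for example $\delta=2.05$. There are $r,c,C>0$ and $\gamma\in(0,1)$, depending only on $\delta$, such that the following holds for all $m\ge\delta n$. With probability at least $1-Ce^{-cn}$, Algorithm~\ref{alg:init} followed by the clipped version of Algorithm~\ref{alg:am}, both run on the measurements \eqref{eq:model}, satisfies
\[
\dist(x^t,x^*)\le C\gamma^t\|x^*\|\qquad\text{for all }t\ge0 .
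\]
\end{theorem}

No method can succeed with $m\le2n-2$. Indeed, the differential at $e_1$ of $x\mapsto|Ax|$ on $\R\times\C^{n-1}$ is the $m\times(2n-1)$ matrix $[\,y,\ \re B,\ -\im B\,]$, which almost surely has rank $m$. By the implicit function theorem, a curve of inequivalent solutions then passes through $x^*$.

\section{The Unmodified Iteration}\label{sec:plain}
We now remove the clipping. The behavior near $x^*$ changes twice as the number of measurements grows.

\begin{theorem}\label{thm:plain}
Let $m/n\to\delta\in(2,\infty)$. There are $r,C>0$ and $\gamma\in(0,1)$, depending only on $\delta$, such that whp the plain iteration has the following properties on $\mathcal B=\{x:\dist(x,x^*)\le r\|x^*\|\}$.
\begin{itemize}
\item[(a)] For Lebesgue-almost every $x^0\in\mathcal B$, the iterates converge to $x^*$ up to a global phase. From some time on, each step multiplies $\dist(Ax^t,Ax^*)$ by at most $\gamma$.
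\item[(b)] If $\delta>4$, then $\dist(x^t,x^*)\le C\gamma^t\dist(x^0,x^*)$ for every $x^0\in\mathcal B$ and every $t$.
\item[(c)] If $\delta<4$, there is a fixed point $x$ with $|Ax|\ne y$ and $\dist(x,x^*)\le C\|x^*\|\sqrt{\log n}/n$.
\end{itemize}
\end{theorem}

The fixed point in (c) has the phase of one measurement reversed. The key step for (a) is that every spurious fixed point in the ball is unstable. Lemma~\ref{lem:key} supplies, for each exceptional measurement, a direction that rotates its phase and hardly moves the other exceptional measurements. Stability in all these directions forces the error to vanish. The proof is in Appendix~\ref{app:plain}. Together with Theorem~\ref{thm:init}, it gives the following.

\begin{corollary}
Let $m/n\to\delta\in(\delta_*,\infty)$, for example $m=\lceil2.05n\rceil$. Run Algorithm~\ref{alg:init} with a ratio in $(\delta_*,\delta)$ and a small enough constant $r$. Add to its output an independent uniform vector from the ball of radius $r\nu$. Whp, the plain iteration started there converges to $x^*$ up to a global phase. If $\delta>4$, the perturbation is unnecessary, and relative error $\epsilon$ is reached in $O(\log\frac1\epsilon)$ steps.
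\end{corollary}

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 2005.
\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{CL} E. Cand\`es and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. \emph{Found. Comput. Math.}, 2014.
\bibitem{CFL} P. Chen, A. Fannjiang and G.-R. Liu. Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization. \emph{J. Fourier Anal. Appl.}, 2018.
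\bibitem{CC} Y. Chen and E. Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Comm. Pure Appl. Math.}, 2017.
\bibitem{CSX} Y. Chen, Y. Shen and X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.
\bibitem{Fienup} J. R. Fienup. Phase retrieval algorithms: a comparison. \emph{Applied Optics}, 1982.
\bibitem{GS} R. W. Gerchberg and W. O. Saxton. A practical algorithm for the determination of phase from image and diffraction plane pictures. \emph{Optik}, 1972.
\bibitem{LSJR} J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{LL} Y. M. Lu and G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Information and Inference}, 2020.
\bibitem{MXM} J. Ma, J. Xu and A. Maleki. Optimization-based AMP for phase retrieval: the impact of initialization and $\ell_2$-regularization. arXiv:1801.01170.
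\bibitem{MLKZ} A. Maillard, B. Loureiro, F. Krzakala and L. Zdeborov\'a. Phase retrieval in high dimensions: statistical and computational phase transitions. \emph{NeurIPS}, 2020.
\bibitem{MM} M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.}, 2019.
\bibitem{MV} M. Mondelli and R. Venkataramanan. Approximate message passing with spectral initialization for generalized linear models. arXiv:2010.03460.
\bibitem{NJS} P. Netrapalli, P. Jain and S. Sanghavi. Phase retrieval using alternating minimization. arXiv:1306.0160.
\bibitem{SAH} F. Salehi, E. Abbasi and B. Hassibi. A precise analysis of PhaseMax in phase retrieval. arXiv:1801.06609.
\bibitem{SR} P. Schniter and S. Rangan. Compressive phase retrieval via generalized approximate message passing. \emph{IEEE Trans. Signal Process.}, 2015.
\bibitem{W} I. Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. arXiv:1609.03088.
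\bibitem{WGE} G. Wang, G. Giannakis and Y. Eldar. Solving systems of random quadratic equations via truncated amplitude flow. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{Zhang} T. Zhang. Phase retrieval by alternating minimization with random initialization. arXiv:1812.01255.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:main}}
We use the standard bound on Gaussian singular values. Let $l\le k\le m$ and fix $\sigma>0$. With probability at least $1-Ce^{-cm}$, all singular values of a $k\times l$ standard real or complex Gaussian matrix lie within $\sqrt l+\sigma\sqrt m$ of $\sqrt k$. Here $c,C$ depend only on $\sigma$.

\subsection{Proof of the Initialization Step}\label{app:init}
\begin{lemma}\label{lem:const}
$\delta_*\le1/0.48785<2.05$.
\end{lemma}
\begin{proof}
Let $E_j(s)=\sum_{k\ge0}s^k/(k!(k+j)!)$, so that $I_0(2\sqrt s)=E_0(s)$ and $I_1(2\sqrt s)=\sqrt sE_1(s)$. Put
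\[
\Psi=E_0-sE_1^2/E_0,\qquad \cL f=\int_0^\infty\!\!\int_0^\infty ae^{-a-b}f(qab)\,da\,db .
\]
The variables $a=Y^2/(1-q)$ and $b=q|P|^2/(1-q)$ have joint density $(1-q)e^{-a-b}E_0(qab)$. Consequently
\[
1-q-V(q)=\E\big[Y^2-|\E[G\mid P,Y]|^2\big]=(1-q)^2\cL\Psi .
\]
The inequality $V(q)\ge0.48785\,q(1-q)$ is therefore equivalent to
\begin{equation}\label{eq:goal}
J(q):=\cL\Psi-\frac1{2(1-q)}\le0.48785+\frac{0.01215}{1-q}.
\end{equation}
Note that $J(q)\le1/2$ implies \eqref{eq:goal}. From $\cL s^k=q^k\Gamma(k+1)\Gamma(k+2)$ we get
\[
\cL\sqrt s=\frac{3\pi}8\sqrt q,\quad\cL s=2q,\quad\cL E_1=\frac1{1-q},\quad
\cL E_2=\Lambda(q):=\int_0^1\frac{t\,dt}{1-qt}=\frac{-\log(1-q)-q}{q^2}.
\]
Let $C_k=\binom{2k}k/(k+1)$ be the Catalan numbers. By Vandermonde's identity, the coefficients of $s^k/k!^2$ in $E_0\Psi$, $E_0E_1$, $E_0E_2$ and $sE_0$ are, respectively,
\[
C_k,\qquad C_k\frac{2k+1}{k+1},\qquad C_k\frac{2(2k+1)}{(k+2)^2},\qquad k^2 .
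\]

\emph{The range $q\le1/4$.} Since $3C_k\ge k(k+1)$, comparing coefficients gives $\Psi\le E_1-s/3$. Hence $J(q)\le\frac1{2(1-q)}-\frac{2q}3\le\frac12$.

\emph{The range $q\ge1/4$.} The coefficients of $E_0(\Psi-E_1/2-E_2/6)$ are $C_k\frac{10+6k-k^2}{6(k+1)(k+2)^2}$. They are negative for $k\ge8$, and for $k=0,\dots,7$ they equal
\begin{equation}\label{eq:list}
\tfrac5{12},\ \tfrac5{36},\ \tfrac18,\ \tfrac{19}{120},\ \tfrac7{30},\ \tfrac5{14},\ \tfrac{55}{112},\ \tfrac{143}{432}.
\end{equation}
Let $f(s)=\frac54-\sqrt s+\frac s4\ge\frac14$. The identity $(1+s+\frac{s^2}4)f=1+\frac14(1-\sqrt s)^4+\frac{s^2}4f$ shows that $E_0f\ge1+\frac14\sum_{k\ge2}s^k/k!^2$. So $E_0\cdot(0.131+0.0081s+0.286f)$ is at least the series whose coefficients are $0.417$, $0.1391$, and $0.2025+0.0081k^2$ for $k\ge2$. These dominate \eqref{eq:list}. Dividing by $E_0$ and applying $\cL$ yields
\[
J(q)\le\Lambda(q)/6+U(q),\qquad U(q)=0.4885-0.3369\sqrt q+0.1592q .
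\]
This bound is convex in $q$. It is below $0.461$ at $q=1/4$ and below $0.490$ at $q=0.7$, so $J\le1/2$ between these points.

For $q\ge0.7$ we have $U(q)\le U(0.7)<0.3181$. Moreover, $\Lambda$ is concave in $u=1/(1-q)$, because its integrand is $tu/(u(1-t)+t)$. At $u=10$ its value is $1.73158\ldots$ and its slope is $0.07263\ldots$. The tangent line gives $\Lambda/6\le0.1676+0.01211u$. Thus $J\le0.4857+0.01211u$, which implies \eqref{eq:goal}.
\end{proof}

For the rest of this subsection, $x^*=e_1$, $m=\lceil\delta n\rceil$ and $A=[\,g\ \ B\,]$. An arrow $\Rightarrow$ means that the empirical law of the rows of a tuple of vectors converges in the Wasserstein distance $W_2$, in probability. This convergence implies convergence of normalized inner products. It is preserved by perturbations of norm $o(\sqrt m)$, by appending an independent standard Gaussian vector, and by applying a map of at most linear growth that is continuous almost everywhere for the limit law. Until the last step we take $g$ to be deterministic with $g\Rightarrow G$. Then $\nu\to1$ and $(g,\hat y)\Rightarrow(G,Y)$.

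Let $h_t(p,y)$, $t\ge0$, be almost everywhere continuous functions of at most linear growth. Assume that, for a set of $y$ of positive measure, $h_t(\cdot,y)$ is not almost everywhere constant. Put $H_{-1}=G$ and $b_{-1}=0$. Define recursively a centered circular Gaussian sequence $(\Xi_t)_{t\ge0}$, independent of $G$, by
\[
\E\bar\Xi_s\Xi_t=\kappa\,\E\bar H_{s-1}H_{t-1},\qquad H_t=h_t(G+\Xi_t,Y),\qquad b_t=\E\bar\Xi_tH_t/\E|\Xi_t|^2 .
\]
Starting from $h^{-1}=g$, consider the \emph{reference iteration}
\begin{equation}\label{eq:ref}
u^{t+1}=\tfrac1mA^Hh^t-b_tu^t,\qquad p^t=Au^t-\kappa h^{t-1},\qquad h^t=h_t(p^t,\hat y).
\end{equation}
It uses the unknown phases and serves only for the analysis.

\begin{lemma}\label{lem:se}
Suppose that $\E\bar GH_t-b_t=1$ for all $t$, and write $u^t=(\alpha_t,z^t)\in\C\times\C^{n-1}$. For fixed $s,t$, in probability, $\alpha_t\to1$ and $\ip{z^s}{z^t}\to\E\bar\Xi_s\Xi_t$. Also $(g,p^0,\dots,p^t)\Rightarrow(G,G+\Xi_0,\dots,G+\Xi_t)$.
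\end{lemma}
\begin{proof}
The variables $H_t$ are linearly independent. Indeed, if $H_{-1},\dots,H_{t-1}$ are, then $(\Xi_0,\dots,\Xi_t)$ is nondegenerate, so $H_t$ is not a function of $G,\Xi_0,\dots,\Xi_{t-1}$. All limiting Gram matrices below are therefore invertible.

Put $\xi^t=Bz^t-\kappa h^{t-1}$, so that $p^t=\alpha_tg+\xi^t$. Assume the claims up to time $t\ge-1$. Let $\mathcal H$ be the span of $h^{-1},\dots,h^{t-1}$, and $\mathcal Z$ the span of $z^0,\dots,z^t$. So far we have revealed $B^H$ on $\mathcal H$ and $B$ on $\mathcal Z$. Each query was determined by the earlier answers, so the block of $B$ from $\mathcal Z^\perp$ to $\mathcal H^\perp$ is conditionally standard Gaussian.

Write $h^t=\sum_{s<t}\gamma_sh^s+h^\perp$ with $h^\perp\perp\mathcal H$. The $\gamma_s$ converge to the regression coefficients of $H_t$ on its predecessors, and $\|h^\perp\|^2/m$ converges to the mean square residual $\sigma^2>0$. By \eqref{eq:ref},
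\[
z^{t+1}-\sum_{s<t}\gamma_sz^{s+1}=\tfrac1mB^Hh^\perp-\zeta,\qquad\zeta=b_tz^t-\sum_{s<t}\gamma_sb_sz^s\in\mathcal Z .
\]
For $0\le j\le t$ we have $\ip{z^j}{\frac1mB^Hh^\perp}=\frac1m\ip{\xi^j}{h^\perp}$. Gaussian regression gives $\E\bar\Xi_jH_s=b_s\E\bar\Xi_j\Xi_s$, so this quantity has the same limit as $\ip{z^j}\zeta$. Hence
\[
z^{t+1}=\sum_{s<t}(\gamma_s+o(1))z^{s+1}+z^\perp,
\]
where $z^\perp$ is the projection of $\frac1mB^Hh^\perp$ onto $\mathcal Z^\perp$. By the conditional law of $B$, $\|z^\perp\|^2\to\kappa\sigma^2$. This proves the claim on inner products.

Now reveal $B^Hh^\perp$. The vector $Bz^\perp$ is orthogonal to $\mathcal H$, because $B^H\mathcal H\subset\mathcal Z$. Also $\ip{h^\perp}{Bz^\perp}=m\|z^\perp\|^2$, and the remaining component of $Bz^\perp$ is conditionally Gaussian. So $Bz^\perp=\kappa h^\perp+\sqrt\kappa\,\sigma g'+o(\sqrt m)$, with $g'$ standard Gaussian and independent of the past. It follows that
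\[
\xi^{t+1}=\sum_{s<t}\gamma_s\xi^{s+1}+\sqrt\kappa\,\sigma g'+o(\sqrt m),
\]
which matches the conditional law of $\Xi_{t+1}$. Finally, $\alpha_{t+1}=\frac1m\ip g{h^t}-b_t\alpha_t\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
The bound on $\delta_*$ is Lemma~\ref{lem:const}. Let $\beta_t^2=\E|\Xi_t|^2$, and fix a large integer $k$. In \eqref{eq:ref}, take $h_t(p,y)=F(y)p$ for $t<k$. For $t\ge k$, take $h_t=\frac{1-q}{V(q)}\Phi_q$ with $q=1/(1+\beta_t^2)$. Write $\approx$ when a difference tends to zero in probability as $n\to\infty$ and then $k\to\infty$, with norms in $\C^m$ divided by $\sqrt m$.

\medskip\noindent{\bf Step (1): the linear steps find the eigenvector.}
Since $Y^2$ is exponential with mean one,
\[
\E F(Y)=\tfrac12,\quad\E F(Y)Y^2=\tfrac32,\quad\kappa\E F(Y)^2=\theta,\quad\kappa\E F(Y)^2Y^2=3\theta .
\]
Here $\theta<1$, because $\delta>2>e^2/4$. For $0\le t<k$ we get $b_t=1/2$, $\E\bar GH_t-b_t=1$ and $\beta_{t+1}^2=\theta(3+\beta_t^2)$. For $1\le t<k$ we also get $\E|\Xi_{t+1}-\Xi_t|^2=\theta\,\E|\Xi_t-\Xi_{t-1}|^2$. By Lemma~\ref{lem:se},
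\[
\|u^k\|^2\approx1+\beta_k^2\approx1/q_0,\qquad u^k\approx u^{k-1},\qquad p^k\approx p^{k-1}.
\]
Substituting in \eqref{eq:ref} and using $\|A\|=O(\sqrt m)$ gives
\[
p^k\approx\frac{Au^k}{1+\kappa F(\hat y)},\qquad Du^k\approx\mu u^k,\qquad\mu=3e^{-2}+\tfrac32\kappa .
\]
Deleting the first row and column of $D$ leaves a Wishart matrix formed from $(e^{-2}+o(1))m$ rows of $B$. By interlacing, the second eigenvalue of $D$ is whp at most
\[
(e^{-1}+\sqrt\kappa)^2+o(1)=\mu-2e^{-2}(1-\sqrt\theta)^2+o(1).
\]
Thus $u^k$ is close to the top eigenspace, which is one-dimensional. For a suitable phase of the eigenvector, the starting pair in Algorithm~\ref{alg:init} is $\approx(u^k,p^k)$. The choice of phase is immaterial, since the algorithm commutes with global rotations.

\medskip\noindent{\bf Step (2): the remaining steps reduce the error.}
The description of $\Phi_q$ by conditional expectations gives $\E\bar P\Phi_q=0$ and $\E\bar G\Phi_q=V(q)$. So for $t\ge k$,
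\[
\E\bar GH_t=1-q,\qquad b_t=-(1-q)/\beta_t^2=-q,\qquad\beta_{t+1}^2=\kappa(1-q)^2/V(q).
\]
Lemma~\ref{lem:se} applies, and \eqref{eq:ref} is the update of Algorithm~\ref{alg:init} with parameters $1/(1+\beta_{k+j}^2)$. These tend to $q_j$ as $k\to\infty$.

The function $\Phi_q(p,y)$ is jointly continuous and bounded in modulus by $y+|p|$. The $W_2$ convergence gives uniform integrability of squares, so each update preserves $\approx$. The $j$th iterate of the algorithm is therefore $\approx u^{k+j}$, and $\|u^{k+j}-e_1\|^2\approx1/q_j-1$. At the final index this is at most $r^2/4$. Hence the algorithm succeeds whp.

The comparison in Steps (1) and (2) remains valid if the reference iteration uses $B$ and the algorithm uses $B'$, uniformly over $\|B'-B\|\le\epsilon_n\sqrt n$, for any given $\epsilon_n\to0$. Indeed, $\hat y$ is unchanged, while $D$ and $A/\sqrt m$ change by $o(1)$ in operator norm. So whp the algorithm succeeds for all such $B'$.

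\medskip\noindent{\bf Step (3): the probability bound.}
Now let $g$ be Gaussian, and let $f_n$ be the failure probability. If the theorem is false, then $f_n\ge e^{-o(n)}$ along a subsequence. The $W_2$ distance between the empirical law of $g$ and the law of $G$ is $m^{-1/2}$-Lipschitz in $g$, and its mean tends to zero. By Gaussian concentration, it is $o(1)$ outside an event of probability $f_n/2$.

We can therefore choose deterministic vectors $g\Rightarrow G$ for which the set of failing matrices $B'$ has Gaussian measure at least $f_n/2$. By Gaussian concentration again, $B$ lies whp within Frobenius distance $o(\sqrt n)$ of that set. This contradicts the end of Step (2).
\end{proof}

\subsection{Proof of per step reduction in error}\label{app:local}
We return to $A=[\,y\ \ B\,]$. Let $M=[\,\re B,\ -\im B\,]$, an $m\times(2n-2)$ matrix with independent $N(0,1/2)$ entries. Let $Q_S$ be the orthogonal projection of $\R^m$ onto the vectors that vanish on $S$ and are orthogonal to $y$. Put $W_S=M^TQ_SM$.

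A vector $v=ay+Bz\in L_0$ is parametrized freely by $\re a$ and $\zeta=(\re z,\im z)$. Since $\re v=(\re a)y+M\zeta$,
\begin{equation}\label{eq:W}
\min_{\re a}N_S(v)^2=\zeta^TW_S\zeta .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $m\ge\delta n$ with $\delta>2$. There are $c_0,s_0\in(0,1)$, depending only on $\delta$, with the following property. For all $\eta>0$ and $s\in(0,s_0]$ there is $r_1>0$ such that, except with probability exponentially small in $m$:
\begin{itemize}
\item[(i)] $c_0\sqrt m\|x\|\le\|Ax\|\le2\sqrt m\|x\|$ for all $x$;
\item[(ii)] $\|y_S\|^2\le Cms\log(e/s)$ whenever $|S|\le sm$, with $C$ absolute;
\item[(iii)] $W_S\succeq c_0mI$ and $N_S(v)\ge c_0\|v\|$ whenever $|S|\le s_0m$ and $v\in L_0$;
\item[(iv)] $|S(v)|\le sm$ whenever $\|v\|\le r_1\sqrt m$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is the singular value bound. There are at most $\exp(ms\log(e/s))$ sets of size at most $sm$, and $\Pr(\|y_S\|^2>t)\le2^{|S|}e^{-t/2}$. A union bound gives (ii).

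Given $y$, the matrix $2W_S$ is Wishart of dimension $2n-2$ with $m-|S|-1$ degrees of freedom. Since $\delta>2$, the singular value bound and a union bound give $W_S\succeq cmI$ for all $|S|\le s_0m$, if $s_0$ is small. By (ii) with $s=s_0$ and concentration of $\|y\|$, we may also assume that $\|y_{S^c}\|\ge\sqrt m/2$.

Now \eqref{eq:W} gives $\sqrt m\|z\|\le CN_S(v)$. Then $|\re a|\,\|y_{S^c}\|\le N_S(v)+\|Bz\|\le CN_S(v)$. As $\re\ip{\ii y}v=0$,
\[
\|v\|\le\|v-\ii(\im a)y\|=\|(\re a)y+Bz\|\le CN_S(v).
\]
This proves (iii).

For (iv), let $\sigma^2=s/4$. Except with exponentially small probability, at most $sm/2$ indices have $y_j\le\sigma$. At most $r_1^2m/(\eta\sigma)^2$ other indices lie in $S(v)$. Take $r_1$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For a unit vector $u\in\C^S$,
\[
N_S(R_S^\dagger u)=\sup\{\re\ip u{ay_S+B_Sz}:\ v=ay+Bz\in L_0,\ N_S(v)\le1\},
\]
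where $B_S$ consists of the rows in $S$. It suffices to show that this is uniformly as close to $\sqrt\chi$ as we wish.

By Lemma~\ref{lem:basic}, $|a|\le C/\sqrt m$, so the term $ay_S$ contributes at most $C\sqrt{s\log(e/s)}$. Without that term, \eqref{eq:W} shows that the supremum is $(b^TW_S^{-1}b)^{1/2}$, where $b$ is the real form of $B_S^Hu$.

For fixed $S$ and $u$, the vector $b$ is $N(0,I/2)$ and independent of $W_S$. Condition on $W_S$, with $W_S\succeq c_0mI$. For $0<\sigma<1$, Bernstein's inequality gives
\[
\Pr\big(|b^TW_S^{-1}b-\tfrac12\tr W_S^{-1}|>\sigma\big)\le2e^{-c\sigma^2m}.
\]
The map $u\mapsto b^TW_S^{-1}b$ is a real quadratic form. Take a union bound over $S$ and over a $1/4$-net of at most $9^{2|S|}$ unit vectors. If $s$ is small in terms of $\sigma$, then whp the deviation is at most $2\sigma$ for all $S$ and $u$.

It remains to find the trace. The matrix $Q_\emptyset-Q_S$ is a projection of rank $|S|$. So $W_S^{-1}-W_\emptyset^{-1}$ has rank at most $|S|$ and norm at most $C/m$, and its trace is $O(s)$. By the Marchenko--Pastur law and $W_\emptyset\succeq c_0mI$,
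\[
\tfrac12\tr W_\emptyset^{-1}\to\frac{2/\delta}{1-2/\delta}=\chi\qquad\text{in probability.}
\]
Choose $\sigma$, and then $s$, small.
\end{proof}

\section{Proofs for Section~\ref{sec:plain}}\label{app:plain}
Choose $\eta$ small in terms of $\delta$, then $s$ from Lemma~\ref{lem:key}, and then $r_1<c_0$ from Lemma~\ref{lem:basic}. We work on the events of these lemmas. Let $\Omega=\{w\in L:d(w)\le r_1\sqrt m\}$, and note that $0\notin\Omega$.

In terms of $w=Ax$, the plain step is $T(w)=\Pi(y\Ph(w))=w-\Pi\varrho$. Let $\cE(w)=\|\varrho(w)\|^2$, the squared distance from $w$ to the vectors of modulus $y$. Then
\begin{equation}\label{eq:descent}
\cE(T(w))\le\|T(w)-y\Ph(w)\|^2=\cE(w)-\|\Pi\varrho\|^2 .
\end{equation}
By \eqref{eq:taylor} and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:growth}
\tfrac12c_0\,d(w)\le\cE(w)^{1/2}\le d(w)\qquad\text{on }\Omega .
\end{equation}
Also $d(T(w))\le2d(w)$. By induction, if $d(w^0)\le c_0r_1\sqrt m/4$, then $d(w^t)\le r_1\sqrt m/2$ for all $t$. With $r=c_0r_1/8$, every orbit starting in $A\mathcal B$ thus stays in $\Omega$.

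For $w=y+v\in\Omega$ and $S=S(v)$, \eqref{eq:taylor} and Lemma~\ref{lem:basic}(iii) also give
\begin{equation}\label{eq:corr}
\re\ip v\varrho\ge(1-C\eta)N_S(v)^2+\sum_{j\in S}\re(\bar v_j\varrho_j).
\end{equation}

\subsection{Convergence from almost every point}
Suppose that $w$ has no zero entry, and put $\phi=\Ph(w)$ and $\ell=y/|w|$. The differential $J_w$ of $T$ on the real space $L$ is symmetric and positive semidefinite, with quadratic form
\begin{equation}\label{eq:jac}
\re\ip u{J_wu}=\sum_j\ell_j\big(\im(\bar\phi_ju_j)\big)^2 .
\end{equation}

\begin{lemma}\label{lem:saddle}
If $w\in\Omega$ is a fixed point with no zero entry and $\|J_w\|\le1$, then $d(w)=0$.
\end{lemma}
\begin{proof}
Write $w=y+v$ and $S=S(v)$. For $j\in S$ let $u=R_S^\dagger(\ii\phi_je_j)$. By Lemma~\ref{lem:key},
\[
\|u_S-\chi\ii\phi_je_j\|\le\eta,\qquad N_S(u)^2\le\chi+\eta,\qquad\|u\|\le C .
\]
Outside $S$, the entries of $\phi$ and $\ell$ are $1+O(\eta)$. So \eqref{eq:jac} and $\|J_w\|\le1$ give
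\[
\ell_j(\chi-\eta)^2+\|(\im u)_{S^c}\|^2-C\eta\le\|u\|^2\le(\chi+\eta)^2+(\chi+\eta)+\|(\im u)_{S^c}\|^2 .
\]
Hence $\ell_j\le1+1/\chi+C\eta$. Next, $\varrho_j=(1-\ell_j)w_j$ and $(1-\ell_j)(|w_j|^2-y_j^2)\ge0$, so
\[
\re(\bar v_j\varrho_j)=\frac{1-\ell_j}2\big(|v_j|^2+|w_j|^2-y_j^2\big)\ge-\Big(\frac1{2\chi}+C\eta\Big)|v_j|^2 .
\]
At a fixed point, $\Pi\varrho=0$. Now \eqref{eq:corr} and Lemma~\ref{lem:key} yield $0\ge(\frac12-C\eta)N_S(v)^2$. Thus $v=0$.
\end{proof}

The next lemma excludes limit points at which $T$ is discontinuous.

\begin{lemma}\label{lem:zero}
Almost surely there are no $t\in\R^m$ and $\phi\in\C^m$, with all $|\phi_l|=1$, such that $w=t\phi$ is nonzero, has a zero entry, and equals $\Pi(y\phi)$.
\end{lemma}
\begin{proof}
Fix $y$ with positive entries. We count real dimensions of semialgebraic sets. Suppose that $t_j=0$. The vector $\varrho=(t-y)\phi$ is nonzero and orthogonal to $L$, hence to $w$ and $y$:
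\[
\sum_lt_l(t_l-y_l)=0,\qquad\sum_ly_l(t_l-y_l)\phi_l=0 .
\]
The first equation and $t_j=0$ confine $t$ to a sphere of dimension $m-2$.

If the second equation has at least three nonzero coefficients, it confines $\phi$ to a set of dimension at most $m-2$. Indeed, its differential has rank two unless the corresponding $\phi_l$ agree up to sign, which is itself a condition of codimension at least two. Only finitely many $t$ give fewer than three nonzero coefficients. For $m\ge4$, the pairs $(t,\phi)$ therefore form a set of dimension at most $2m-4$.

Write $w=ay+Bz$. Then $z\ne0$, since $w\ne0$ and $w_j=0$. Given $(t,\phi,a,z)$, the equations $Bz=w-ay$ and $B^H\varrho=0$ leave at most $2(m-1)(n-2)$ real parameters in $B$. The tuples $(t,\phi,a,z,B)$ thus form a set of dimension at most
\[
(2m-4)+2n+2(m-1)(n-2)=2m(n-1).
\]
Rotating $(\phi,a,z)$ by a common phase preserves this set and fixes $B$. So the possible matrices $B$ form a set of dimension less than $2m(n-1)$, which is null.
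\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}(a)]
We adapt the standard arguments of \cite{AMA} and \cite{LSJR}. The latter needs some care because $T$ is not invertible.

\medskip\noindent{\bf Step (1): every orbit converges.}
The orbit is bounded, and $\|w^{t+1}-w^t\|\to0$ by \eqref{eq:descent}. A limit point $(\hat w,\phi)$ of $(w^t,\Ph(w^t))$ satisfies $\hat w=|\hat w|\phi=\Pi(y\phi)$. By Lemma~\ref{lem:zero}, $\hat w$ is a fixed point with no zero entry.

Near $\hat w$, the function $\cE$ is real analytic on $L$, with gradient $2\Pi\varrho$. The \L ojasiewicz inequality gives $|\cE(w)-\cE(\hat w)|^{1-\sigma}\le K\|\Pi\varrho\|$ in a neighborhood of $\hat w$, for some $K$ and $\sigma\in(0,1)$ that may depend on the instance. Put $\Delta_t=\cE(w^t)-\cE(\hat w)\ge0$. While $w^t$ is in this neighborhood, \eqref{eq:descent} and concavity give
\[
\|w^{t+1}-w^t\|\le(K/\sigma)(\Delta_t^\sigma-\Delta_{t+1}^\sigma).
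\]
Summing, an orbit that comes close enough to $\hat w$ never leaves the neighborhood and has finite length. Hence $w^t\to\hat w$.

\medskip\noindent{\bf Step (2): preimages of null sets are null.}
The map $T$ is invariant under positive scaling, and $\re\ip w{T(w)}=\sum_jy_j|w_j|>0$ for $w\ne0$. So $\tilde T=T/\|T\|$ maps the unit sphere of $L$ to itself.

Let $w$ have no zero entry. Since $J_ww=0$, the range of $J_w$ is orthogonal to $w$ and does not contain $T(w)$. The differential of $\tilde T$ is therefore invertible if $\ker J_w=\R w$. By \eqref{eq:jac}, this holds when the real linear map $u\mapsto\im(\bar wu)$ on $L$ has rank $2n-1$.

At $w=y$ it does. If $u\in L$ is real, then $\ii(u-\lambda y)\in L_0$ for some real $\lambda$, and this vector vanishes by Lemma~\ref{lem:basic}(iii). Some minor of order $2n-1$ is thus a nonzero homogeneous polynomial in the real coordinates of $w$. It follows that $\tilde T$ is a local diffeomorphism outside a closed null set, so preimages of null sets are null.

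\medskip\noindent{\bf Step (3): spurious limits attract a null set.}
Let $\hat w\in\Omega$ be a fixed point with $d(\hat w)>0$. At $\hat w/\|\hat w\|$, the differential of $\tilde T$ is the restriction of $J_{\hat w}$ to the tangent space. By Lemma~\ref{lem:saddle}, it has eigenvalues greater than one. Let $\lambda$ be the smallest of these, and let $E_+$ be the sum of their eigenspaces. On the orthogonal complement $E_-$, the eigenvalues lie in $[0,1]$.

In a small chart $U$, the map $\tilde T$ differs from its differential by a map with Lipschitz constant $\sigma<(\lambda-1)/4$. Suppose that the difference $\Delta$ of two points of $U$ satisfies $\|\Delta_+\|>\|\Delta_-\|$. Then the difference $\Delta'$ of their images satisfies
\[
\|\Delta'_+\|\ge(\lambda-2\sigma)\|\Delta_+\|>(1+2\sigma)\|\Delta_+\|\ge\|\Delta'_-\| .
\]
So the two orbits cannot both stay in $U$ forever. The points whose orbits stay in $U$ therefore lie on a Lipschitz graph over $E_-$, which is null.

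Countably many such charts cover the normalized spurious fixed points. By Step (2), the starting points whose orbits converge to any of them form a null set. Every other orbit from $A\mathcal B$ has $d(w^t)\to0$. The remark after the proof of Theorem~\ref{thm:clip} gives the eventual rate.
\end{proof}

\subsection{The threshold at $4n$}
\begin{proof}[Proof of Theorem~\ref{thm:plain}(b)]
Here $\chi<1$. By \eqref{eq:taylor}, $\re(\bar v_j\varrho_j)\ge-|v_j|^2$. So on $\Omega$, \eqref{eq:corr} and Lemma~\ref{lem:key} give
\[
\|v\|\,\|\Pi\varrho\|\ge\re\ip v\varrho\ge(1-\chi-C\eta)N_S(v)^2\ge c\|v\|^2 .
\]
Thus $\|\Pi\varrho\|^2\ge c^2\cE(w)$. By \eqref{eq:descent}, $\cE(w^t)\le(1-c^2)^t\cE(w^0)$. Conclude with \eqref{eq:growth} and Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}(c)]
Here $\chi>1$. Let $y_k$ be the smallest measurement. Whp $y_k^2\le(\log m)/m$. Put $R=R_{\{k\}}$, and let $(\cdot,\cdot)$ be the inner product associated with $N_{\{k\}}$.

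For $\omega\in\C$, Lemma~\ref{lem:key} shows that $v'=R^\dagger\omega$ satisfies $|v'_k-\chi\omega|\le\eta|\omega|$ and $N_{\{k\}}(v')^2\le(\chi+\eta)|\omega|^2$. Applied to $S=\{k,j\}$, it then gives $|v'_k|^2+|v'_j|^2\le(\chi+\eta)^2|\omega|^2$. Hence
\begin{equation}\label{eq:deloc}
\max_{j\ne k}|v'_j|\le C\sqrt\eta\,|\omega|,\qquad\|v'\|\le C|\omega| .
\end{equation}
For $f\in\C^m$, define $\mathcal Kf\in L_0$ by $(u,\mathcal Kf)=\re\ip uf$ for all $u\in L_0$. Then $\|\mathcal Kf\|\le C\|f\|$.

Consider the compact convex set of pairs $(\xi,f)\in\C\times\C^m$ with
\[
|\xi-y_k|\le\eta^{1/8}y_k,\qquad f_k=0,\qquad\|f\|\le\eta^{1/4}y_k .
\]
Given such a pair, put
\[
\omega=\frac{|\xi|+y_k}{1+\chi}\Ph(\xi),\qquad v=-R^\dagger\omega-\mathcal Kf,\qquad w=y+v,
\]
and define a new pair by $\xi'=w_k+\chi\omega$, $f'_k=0$, and $f'_j=\varrho_j(w)-\re v_j$ for $j\ne k$.

By \eqref{eq:deloc}, $|v_j|\le C\eta^{1/4}y_k<y_j$ for $j\ne k$, so this map is continuous. Moreover $|\xi'-y_k|\le C\eta^{1/4}y_k$, and \eqref{eq:taylor} and \eqref{eq:deloc} give
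\[
\|f'\|\le\frac C{y_k}\big(\sqrt\eta\,y_k^2+\|\mathcal Kf\|^2\big)\le C\sqrt\eta\,y_k .
\]
For small $\eta$, the set is mapped into itself. Brouwer's theorem provides a pair with $(\xi',f')=(\xi,f)$.

For this pair, $w_k=\xi-\chi\omega=\frac{|\xi|-\chi y_k}{1+\chi}\Ph(\xi)$. Since $\chi>1$ and $\eta$ is small, $|\xi|<\chi y_k$. So $\Ph(w_k)=-\Ph(\xi)$ and $\varrho_k=\omega\ne0$. For every $u\in L_0$,
\[
\re\ip u\varrho=(u,v)+\re(\bar u_k\omega)+\re\ip uf=0 .
\]
The identity $\re\ip{\ii w}\varrho=0$ always holds. Also $L=L_0+\R\,\ii w$, because $\re\ip yw>0$. Thus $\Pi\varrho=0$, and $w=Ax$ is a fixed point with $|w|\ne y$. Finally,
\[
\dist(x,x^*)\le C\|v\|/\sqrt m\le Cy_k/\sqrt m\le C\sqrt{\log n}/n .\qedhere
\]
\end{proof}

\end{document}
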